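# A Short Proof of the Distribution-Free Testing Lower Bounds for Basic Boolean Functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Glasner and Servedio proved that distribution-free testing of monotone conjunctions, conjunctions, decision lists, or linear threshold functions over $\{0,1\}^n$ takes $\Omega((n/\log n)^{1/5})$ oracle calls. We give a short, self-contained proof of one statement that implies all four bounds: more than $n^{1/5}/4$ calls are needed to tell a monotone conjunction from a function that is $1/4$-far from every linear threshold function. The proof consists of one construction, two short lemmas and a coupling.

**Key words and phrases:** property testing, distribution-free testing, conjunction, decision list, linear threshold function

## 1 Introduction

A property tester inspects a few values of an unknown function and decides whether the function belongs to a given class or is far from all of its members. When distance is measured under the uniform distribution, many classes of Boolean functions can be tested with a number of queries that does not grow with the number of variables. Conjunctions are a basic example [8].

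**Distribution-free property testing.** In the model of Goldreich, Goldwasser and Ron [7], distance is measured under an unknown distribution, from which the tester may draw samples. Glasner and Servedio [6] showed that even the simplest classes then need polynomially many oracle calls. They proved a lower bound of $\Omega((n/\log n)^{1/5})$ for each of two tasks:

- **(a)** distinguishing monotone conjunctions from functions that are $1/6$-far from every decision list [6, Theorem 1.1];
- **(b)** distinguishing linear threshold functions from functions that are $1/4$-far from every linear threshold function [6, Theorem 1.3].

Later work sharpened the picture for a small constant distance parameter. Dolev and Ron [5] tested conjunctions with $\tilde O(\sqrt n)$ calls, and Chen and Xie [4] showed that the right bound is $\tilde\Theta(n^{1/3})$. Their lower bound follows the plan of [6], with overlapping blocks and a more intricate no-function. Larger lower bounds hold for the larger classes: $\tilde\Omega(\sqrt n)$ for decision lists [1] and $\tilde\Omega(n)$ for linear threshold functions [3]. These two results do not cover task (a), which the tester of [4] solves with $\tilde O(n^{1/3})$ calls. A short proof of an $\Omega(n)$ bound for linear threshold functions was recently given in [2], but it applies only to testers that make no queries.

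**This work.** Our aim is a simple proof of the theorems of [6]; we do not improve the later exponents. We prove the following.

**Theorem 1.1.** *Let $n\ge 1024$. Suppose that an algorithm $T$, given black-box access to $h:\{0,1\}^n\to\{0,1\}$ and sampling access to a distribution $\mathcal D$, accepts with probability at least $2/3$ whenever $h$ is a monotone conjunction, and rejects with probability at least $2/3$ whenever $h$ is $1/4$-far from every linear threshold function with respect to $\mathcal D$. Then $T$ makes more than $n^{1/5}/4$ oracle calls in the worst case.*

**Corollary 1.2.** *Tasks (a) and (b) each require $\Omega(n^{1/5})$ oracle calls. So does distribution-free testing, with distance parameter $1/4$, of any class of linear threshold functions that contains the monotone conjunctions.*

*Proof.* Monotone conjunctions and decision lists are linear threshold functions (see Section 2). Hence an algorithm for any of these tasks satisfies the hypothesis of Theorem 1.1. □

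**Our approach.** We keep several ideas of [6]. The distribution lives on disjoint random blocks of coordinates, and the birthday bound ensures that no block is sampled twice. The function vanishes on inputs that have a zero outside the blocks. A set of coordinates hides a special index, which acts as a variable of the conjunction unless the input has further zeros in that set. Queries are answered from the sample, together with the special indices of the negative examples. The use of two special indices per block appears in [4].

What we change is the negative examples. In [6] the zero set of a negative example is the union of the zero sets of two positive ones. We instead let two positive examples *exchange their special indices*. This has three consequences.

1. A negative example no longer contains the coordinates that switch off its special index. The $\log n$ threshold in the no-function of [6] becomes unnecessary, and so does the analysis of "$c$-witnesses."
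2. The two positive and two negative examples of a block have the same sum. The classical four-point obstruction to linear separation therefore applies directly. It replaces both the six-point case analysis for decision lists in [6] and the second construction that [6] needs in order to use this obstruction.
3. All examples have the same shape, so a yes-instance can be obtained by keeping one random example from each block of a no-instance. The two cases then share a probability space, and a standard union bound along one simulated run replaces the hybrid arguments of [6].

**Organization.** Section 2 fixes definitions and notation. Section 3 contains the entire proof, which uses no earlier results.

## 2 Preliminaries

**Definition 2.1.** A function $h:\{0,1\}^n\to\{0,1\}$ is *$\varepsilon$-far* from a class $C$ with respect to a distribution $\mathcal D$ if $\Pr_{x\sim\mathcal D}[h(x)\ne h'(x)]\ge\varepsilon$ for all $h'\in C$.

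**Definition 2.2.** An algorithm run on a pair $(h,\mathcal D)$ has two kinds of oracle calls. A *query* returns $h(x)$ for a point $x$ of its choice. A *sample* returns $(x,h(x))$ for an independent $x\sim\mathcal D$. The algorithm may be randomized and adaptive. It is a *distribution-free tester* for $C$ with distance parameter $\varepsilon$ if, for every $\mathcal D$, it accepts each $h\in C$ with probability at least $2/3$ and rejects each $h$ that is $\varepsilon$-far from $C$ with probability at least $2/3$.

**The classes we consider.** A *conjunction* is an AND of literals, and it is *monotone* if no literal is negated. A *decision list* is given by literals $\lambda_1,\dots,\lambda_k$ and bits $b_1,\dots,b_{k+1}$. With the convention $\lambda_{k+1}\equiv1$, it outputs $b_t$ for the least $t$ such that $\lambda_t(x)=1$. A *linear threshold function* is the indicator of an inequality $\sum_j w_jx_j\ge\theta$ with real coefficients.

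Every conjunction is a decision list. Every decision list is a linear threshold function: it outputs 1 exactly when $\sum_{t=1}^{k+1}(2b_t-1)2^{-t}\lambda_t(x)\ge0$, because the first nonzero term outweighs all later ones together.

**Notation.** From now on we identify a string $x$ with its **set of zeros** $X=\{j\in[n]:x_j=0\}$. In this notation:

- the monotone conjunctions are the indicators of the conditions $X\subseteq K$, where $K\subseteq[n]$ is the set of variables left out of the conjunction;
- the linear threshold functions are the indicators of the conditions $v(X)\ge\tau$, where $v(X)=\sum_{j\in X}v_j$.

We write $A+j$ for $A\cup\{j\}$.

## 3 The lower bound

**Theorem 3.1.** *Let $q$ be an integer with $1\le q\le n^{1/5}/4$. There are distributions* **YES** *and* **NO** *over (function, distribution) pairs such that:*

1. *in each pair $(g,\mathcal D_g)$ drawn from* **YES**, *$g$ is a monotone conjunction;*
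2. *in each pair $(f,\mathcal D_f)$ drawn from* **NO**, *$f$ is $1/4$-far from every linear threshold function with respect to $\mathcal D_f$;*
3. *every algorithm $T$ that takes at most $q$ samples and makes at most $q$ queries satisfies*
$$\Big|\Pr_{\mathbf{YES}}[T\text{ accepts }(g,\mathcal D_g)]-\Pr_{\mathbf{NO}}[T\text{ accepts }(f,\mathcal D_f)]\Big|\le\frac14 .$$

Theorem 1.1 follows by taking $q=\lfloor n^{1/5}/4\rfloor$. By properties 1 and 2, an algorithm as in that theorem makes the difference in property 3 at least $1/3$, so it must make more than $q$ calls.

### 3.1 The two distributions

Set $m=4q^2$ and $\ell=8q^2$. Since $n\ge1024q^5$, we have

$$\frac1m\binom q2\le\frac18,\qquad \frac q\ell\le\frac1{8q},\qquad \frac{2m\ell}{n}\le\frac1{8q}. \tag{3.1}$$

#### 3.1.1 The blocks

For each $i\in[m]$, *block $i$* consists of two sets $A_i,B_i\subseteq[n]$ of size $\ell-1$ and two indices $\alpha_i,\beta_i\in[n]$. Choose the blocks uniformly at random, subject to all $2m\ell$ indices involved being distinct. Let $R$ be the set of these indices.

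We call $\alpha_i$ and $\beta_i$ *heads*. The *body* of $\alpha_i$ is $A_i$, and the body of $\beta_i$ is $B_i$. Block $i$ has four *points*:

$$\underbrace{A_i+\alpha_i,\quad B_i+\beta_i}_{\text{positive}},\qquad\qquad \underbrace{A_i+\beta_i,\quad B_i+\alpha_i}_{\text{negative}}.$$

Each point has $\ell$ elements, exactly one of which is a head.

#### 3.1.2 The YES distribution

Draw the blocks. Independently for each $i$, let $Y_i$ be a uniformly random point of block $i$. Put

$$K_i=\begin{cases}Y_i&\text{if $Y_i$ is positive,}\\ Y_i\text{ with its head removed}&\text{if $Y_i$ is negative.}\end{cases}$$

For $I\subseteq[m]$, define the monotone conjunction $g_I$ by

$$g_I(X)=1\iff X\subseteq\bigcup_{i\in I}K_i .$$

Let $g=g_{[m]}$, and let $\mathcal D_g$ be uniform on $Y_1,\dots,Y_m$. Property 1 holds by definition. Since the blocks are disjoint, $g(Y_i)=1$ exactly when $Y_i$ is positive.

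#### 3.1.3 The NO distribution

Draw the blocks, let $\mathcal D_f$ be uniform on all $4m$ points, and define

$$f(X)=1\iff X\subseteq R\ \text{ and $X$ meets the body of every head that it contains.}$$

Thus $f$ is 1 on the positive points and 0 on the negative points. The next lemma is property 2.

**Lemma 3.2.** *The function $f$ is $1/4$-far from every linear threshold function with respect to $\mathcal D_f$.*

*Proof.* For any weights $v$ and any block $i$,

$$v(A_i+\alpha_i)+v(B_i+\beta_i)=v(A_i+\beta_i)+v(B_i+\alpha_i).$$

If the indicator of $v(X)\ge\tau$ agreed with $f$ on all four points, the left side would be at least $2\tau$ and the right side less than $2\tau$. So it errs on at least one of the four points of every block. □

### 3.2 The idea

Build $f$ and $g$ from the same blocks, and suppose that the tester has seen the points $Y_i$ for $i\in I$. We will show that both functions then look like the conjunction $g_I$.

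A query containing an unseen index almost certainly leaves $R$, and then all three functions are 0. Among the seen indices, the head of a negative point forces all three functions to 0, because its body is unseen. The only remaining way to expose $f$ is to include the head of a positive point and none of its body. This requires guessing one index out of $\ell$.

### 3.3 Proof of Theorem 3.1

It remains to prove property 3. Throughout, $f$, $g$ and the functions $g_I$ are defined from a single draw of the blocks and of $Y_1,\dots,Y_m$.

#### 3.3.1 A single query

**Lemma 3.3.** *Fix $I\subseteq[m]$ with $|I|\le q$, and condition on any value of $V=(Y_i,K_i)_{i\in I}$. Then for every fixed $X\subseteq[n]$, we have $f(X)=g(X)=g_I(X)$ except with probability at most $1/(8q)$.*

*Proof.* The value of $V$ determines $g_I$ and the set $U=\bigcup_{i\in I}Y_i$. It also determines which $Y_i$ with $i\in I$ are positive, namely those with $K_i=Y_i$.

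Permuting $[n]$ takes each outcome of the draw to an equally likely outcome. Permuting the indices outside $U$ does not change $V$, and neither does permuting the indices within one positive $Y_i$. Hence, given $V$:

- all indices outside $U$ are equally likely to lie in $R$;
- the head of each positive $Y_i$, $i\in I$, is uniformly distributed in $Y_i$.

*Case 1: $X\not\subseteq U$.* Fix $j\in X\setminus U$. If $j\notin R$, then all three functions are 0 at $X$. The probability that $j\in R$ is

$$\frac{2m\ell-|U|}{n-|U|}\le\frac{2m\ell}{n}\le\frac1{8q}.$$

*Case 2: $X\subseteq U$.* Here $g(X)=g_I(X)$, because $U$ is disjoint from $K_i$ for $i\notin I$.

If $g_I(X)=0$, then $X$ contains the head of a negative $Y_i$ with $i\in I$. The body of this head lies in block $i$ and misses $Y_i$, so it misses $U$. Therefore $f(X)=0$.

If $g_I(X)=1$, then every head in $X$ belongs to a positive $Y_i$ with $i\in I$, and its body is the rest of $Y_i$. Since $X\subseteq R$, we get $f(X)=1$ unless, for some such $i$, the set $X\cap Y_i$ consists of the head alone. For each $i$ this has probability at most $1/\ell$, because $X\cap Y_i$ is fixed and the head is uniform in $Y_i$. The total probability is at most $q/\ell\le1/(8q)$. □

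#### 3.3.2 Putting the pieces together

By averaging over its coins, we may assume that $T$ is deterministic. We may also give it $q$ samples at the start, to use as it needs them.

Draw $i_1,\dots,i_q\in[m]$ uniformly, independently of each other and of everything else. We run $T$ twice.

- In the *yes-run*, the function is $g$ and the $t$-th sample point is $Y_{i_t}$.
- In the *no-run*, the function is $f$. The $t$-th sample point is $Y_{i_t}$ if $i_t$ has not occurred before, and a fresh uniformly random point of block $i_t$ otherwise.

Given the blocks and all the $Y_i$, the sample points of the yes-run are independent draws from $\mathcal D_g$. Given only the blocks, the sample points of the no-run are independent draws from $\mathcal D_f$, since the $Y_i$ are independent and uniform in their blocks and none is reused. So the two runs accept with the two probabilities in property 3. It suffices to show that their outputs differ with probability at most $1/4$.

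By (3.1), the indices $i_1,\dots,i_q$ are distinct except with probability at most $1/8$. Fix any distinct values for them, let $I=\{i_1,\dots,i_q\}$, and condition on $V=(Y_i,K_i)_{i\in I}$. Both runs now receive the same labeled sample, which is determined by $V$.

Consider the queries that $T$ would make on this sample if they were answered by $g_I$. There are at most $q$ of them, and they are fixed sets, because $V$ determines both the sample and $g_I$. By Lemma 3.3 and a union bound, $f$ and $g$ agree with $g_I$ on all of them except with probability at most $1/8$. When they do, induction on the number of queries shows that both runs make exactly these queries and receive the same answers. They therefore give the same output.

The outputs thus differ with probability at most $1/8+1/8=1/4$. This proves Theorem 3.1, and with it Theorem 1.1. □

## 4 Conclusion

The exponent $1/5$ comes from the three inequalities in (3.1). We need $m$ of order $q^2$ so that no block is sampled twice, $\ell$ of order $q^2$ so that no head is guessed, and $n$ of order $qm\ell$ so that no unseen index of $R$ is guessed. By the tester of Chen and Xie [4], the exponent in Theorem 1.1 cannot exceed $1/3$. It would be interesting to know whether exchanging heads also shortens the proof of their $\tilde\Omega(n^{1/3})$ lower bound, in which the blocks overlap.
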